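# A gradient method with a nearly instance-optimal stopping rule for convex minimization under bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a method that minimizes a convex function on $\mathbb R^n$ from noisy gradients and decides by itself when to stop. The noise has conditional mean zero and a known norm bound $M$. No constant of the function is supplied. For every convex function that attains its minimum, the probability of stopping with an error above $\tau$ is at most $\delta$. If the set of $\tau$-optimal points has finite diameter $D$, the expected number of observations is at most $(MD/\tau)^2+n^8$, up to logarithmic factors. Conversely, for each individual function with $MD/\tau\ge20$, any method with the same guarantee needs order $(MD/\tau)^2$ gradient observations under some admissible noise, even if it was designed for that function. One method is therefore optimal up to logarithms at all convex functions at once, whenever $MD/\tau\ge\max\{20,n^4\}$. If only the variance of the noise is bounded, no such method exists, and a loss of order $n/\log^2n$ is unavoidable.

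**Key words.** stochastic approximation, noisy gradient, stopping rule, instance optimality, cutting-plane method.

**AMS subject classification.** 90C15, 90C25, 62L20

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is convex and attains its minimal value $f^*$. The minimizer need not be unique, and $f$ need not be differentiable. A subgradient $g$ can be observed at chosen points $x_k$, in the form
$$G_k=g(x_k)+\varepsilon_k.\tag{2}$$
The noise has conditional mean zero and norm at most $M$. Its distribution may depend on $x_k$ and on the whole past.

The classical tool for (1) is the Stochastic Approximation (SA) of Robbins and Monro [20]. Krejić, Lužanin and Stojkovska [14] proposed to use a line search while $\|G_k\|$ exceeds a threshold, and SA afterwards. They proved that under bounded noise the first phase is finite, so that the almost sure convergence of SA is retained. Their central difficulty is to recognize from the observations that the solution is near. Their threshold involves a Lipschitz constant that is hard to estimate, and they list the required uniqueness of the solution among the drawbacks. Moreover, a small gradient does not imply a small error, because a convex function can keep decreasing slowly over a long distance.

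This leads to our question. *How many noisy gradients are needed, for a given function, to reach the solution and to know that it has been reached?*

Farrell [8] constructed guaranteed confidence intervals for a root in dimension one. In higher dimensions, confidence regions such as those of Hsieh and Glynn [11] are asymptotic. The finite-sample certificates of Lan, Nemirovski and Shapiro [16] and of Aolaritei and Jordan [2] use a known bounded domain or distance bound; see also [3]. Other methods adapt to unknown growth of $f$ without certifying their error [7, 12], and their bounds are polynomial in the Lipschitz constant of $f$.

Cutting-plane methods depend on that constant only logarithmically. On a known ball of radius $R$ they reach accuracy $\tau$ with about $n(MR/\tau)^2+n$ observations. Marsden, O'Carroll, Sidford and Zhang [17] remove the factor $n$ from the first term when the noise is isotropic. Finally, Zhu, Chatterjee, Duchi and Lafferty [21] measure the difficulty of an individual convex function by its hardest local alternative, and give a method that adapts to this benchmark in dimension one.

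We show that in every dimension the answer is governed by the single number
$$U=\frac{MD}{\tau},\qquad D=\operatorname{diam}\{x:f(x)\le f^*+\tau\}.$$
Call a method *reliable* if, on every convex problem, it stops with an error above $\tau$ with probability at most $\delta$. Our results are the following.

* There is a reliable method, with inputs $x_0,M,\tau,\delta$ only, that uses on average $(U^2+n^8)\log(1/\delta)$ observations up to logarithmic factors, whenever $D<\infty$. The initial distance and the steepness of $f$ enter only through the logarithms. If $f$ is $M$-Lipschitz, $n^8$ can be replaced by $n$.
* For every $f$ with $U\ge20$ there is a noise under which every reliable method that uses gradient observations needs order $U^2\log(1/\delta)$ of them.
* If the bound on the noise is replaced by a bound on its variance, no method comes within a factor $o(n/\log^2 n)$ of the best method for each function.

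The lower bound comes from a test along one line. Thus, apart from logarithms and the additive term, solving and certifying the whole problem costs no more than that one-dimensional test.

We keep the two-phase design of [14]. While the observed gradients exceed a threshold, they are used for cuts that change the variables. After finitely many cuts the method switches to SA. To decide whether to stop, it displaces the iterate at random and checks whether SA returns. A run displaced towards a distant minimizer is unlikely to return unless its steps or its endpoint reveal the direction of that minimizer. We use these vectors to generate the next displacements, so that a hidden direction is exposed within $O(\log n)$ rounds.

Several ingredients are known. Rounding by shallow cuts is classical [9, 18]. Scaling a gradient by a second observation is due to Andradóttir [1]. The amplification of a hidden direction is modelled on the power method with a random start [15].

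Section 2 gives the assumptions and tools. The method is stated and analyzed in Section 3. Lower bounds are proved in Section 4, and Section 5 concludes.

## 2 Preliminaries

The norm is Euclidean, $B(c,R)$ is a closed ball, and $\mathbb B=B(0,1)$. The letters $C,C_0,c_0$ denote positive absolute constants. Throughout, $\tau>0$ and $0<\delta\le1/20$. Let $\mathcal F_k$ contain everything that precedes the observation $G_k$, including $x_k$. We use three assumptions.

**B1** The function $f:\mathbb R^n\to\mathbb R$ is convex and attains its minimum, and $g(x)\in\partial f(x)$ is a fixed measurable selection.

**B2** $E(\varepsilon_k\mid\mathcal F_k)=0$ for all $k$.

**B3** $\|\varepsilon_k\|\le M$ a.s. for all $k$, where $M>0$ is known.

A method may be randomized. It makes $N\le\infty$ observations (2) and, if $N<\infty$, returns a point $\hat x$. It is *reliable* if
$$P\big(N<\infty,\ f(\hat x)-f^*>\tau\big)\le\delta$$
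whenever B1–B3 hold. Its *cost at $f$* is the supremum of $EN$ over all noises satisfying B2–B3.

Put $S(t)=\{x:f(x)\le f^*+t\}$, so that $D=\operatorname{diam}S(\tau)$. This is finite exactly when the set of minimizers is bounded. For any minimizer $x^*$, convexity gives
$$S(\lambda t)\subset x^*+\lambda\,(S(t)-x^*),\qquad\lambda\ge1.\tag{3}$$
Let $R_0$ be the distance from $x_0$ to the set of minimizers, and let $r_0>0$ be the radius of a largest ball in $S(\tau)$. All logarithmic factors are expressed through
$$\Lambda=\log\,(2+n+U+D+R_0+1/r_0).$$

For an adapted sequence, a bar denotes the conditional mean given the past. We use three standard inequalities.

* (Azuma–Hoeffding.) If $Y_1,\dots,Y_p$ take values in a fixed interval of length $b$, then $P(\sum(Y_k-\bar Y_k)\ge s)\le\exp(-2s^2/(pb^2))$.
* (Pinelis [19].) Under B2–B3, the average of $p$ consecutive noise vectors has norm above $\gamma$ with probability at most $2\exp(-p\gamma^2/(2M^2))$.
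* (Spherical caps [5].) If $o$ is uniform on the unit sphere and $\|y\|\le1$, then $P(|o^Ty|>s)\le2e^{-ns^2/2}$.

The next two lemmas are also standard; see [10] and [9], respectively.

**Lemma 2.1.** *If $X_1,\dots,X_p$ are adapted and $|X_k|\le1/2$, then*
$$P\Big(\sum_k(X_k-\bar X_k-X_k^2)\ge s\Big)\le e^{-s}.$$

*Proof.* Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the conditional mean of $e^{X_k-X_k^2}$ is at most $e^{\bar X_k}$. The exponential of the sum therefore has mean at most one, and Markov's inequality applies. ∎

**Lemma 2.2.** *Let $A$ be invertible and $H\ne0$. The set*
$$\{y\in e+A\mathbb B:\ H^T(y-e)\le\|A^TH\|/(4n)\}$$
*lies in an explicit ellipsoid whose volume is at most $\exp(-1/(11n))$ times that of $e+A\mathbb B$.*

*Proof.* After an affine map the set is $\{u\in\mathbb B:u_1\le\beta\}$, with $\beta=1/(4n)$. For $\lambda=1/(2n)$ it lies in the ellipsoid
$$\|u\|^2-1+\lambda(u_1+1)(u_1-\beta)\le0.$$
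Completing the square bounds the volume ratio by
$$(1+\lambda\beta+\lambda^2/4)^{n/2}(1+\lambda)^{-1/2}\le\exp(3\lambda/16-3\lambda/8)\le\exp(-1/(11n)).\qquad∎$$

## 3 The gradient method

The method is a sequence of trials. Each trial has integer parameters $T\ge n$ and $m\ge1$. We put $\theta=10^{-3}$ and let $J$ be the least integer with $4^J>3n$. Numerical constants are chosen only for ease of verification.

The first phase receives a point $c$, a radius $\rho$ and a level $t$, and returns a change of variables.

**ALGORITHM 1.** *Cutting phase*

**Step 0.** Set $R=10^{-4}\rho$, $\gamma=Mn^{-5/2}$, $\omega=t+2R\gamma$, $e=c$ and $A=RI$.

**Step 1.** If $\lfloor T/(2n^6)\rfloor$ cuts have been made, return $(e,P)=(c,I)$. Otherwise form the $2n$ probes $e\pm A_i/(8n)$, where the $A_i$ are the columns of $A$.

**Step 2.** If a probe $x$ satisfies $\|x-c\|>R$, set $H=x-c$ and go to Step 4.

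**Step 3.** Average $mn^5$ observations at each probe. If one of the averages $H$ satisfies $\|A^TH\|\ge8n\omega$, go to Step 4. Otherwise return $e$ and
$$P=\big(I+R^2(AA^T)^{-1}\big)^{-1/2}.$$

**Step 4.** Make a cut: replace $e+A\mathbb B$ by the ellipsoid of Lemma 2.2. Go to Step 1.

This phase uses at most $mT$ observations. The second phase works in the variable $u$, where $x=e+Pu$. The function $f(e+Pu)$ is convex and its observed gradient is $PG$. Since $\|P\|\le1$, assumptions B1–B3 remain true. We keep the symbols $f,g,G,S(t)$ in the new variable.

An *SA step of radius $\rho$* at $u_k$ takes two successive observations $G_k',G_k''$ there and sets
$$\Delta_k=-a_kG_k'',\qquad a_k=\frac{\ell}{2M+\|G_k'\|},\qquad\ell=\frac{\theta\rho}{\sqrt T}.$$
Conditional means are taken just before $G_k''$ is observed. With $g_k=g(u_k)$, B2 and B3 give
$$\|\Delta_k\|\le\ell,\qquad a_k(3M+\|g_k\|)\ge\ell,\qquad\bar\Delta_k=-a_kg_k.\tag{4}$$

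These steps are used in two kinds of runs.

An *averaging run* starts at $u_1=0$ and makes $mT$ steps $u_{k+1}=\Pi(u_k+\Delta_k)$, where $\Pi$ is the projection on $B(0,\rho)$. It produces
$$W=\sum_ka_k,\qquad\hat u=\frac1W\sum_ka_ku_k,\qquad w=\frac1{2m}\sum_k\Delta_k.$$

A *test run with covariance $V$* starts at a fresh Gaussian point $u_1=v\sim\mathcal N(0,V)$. It makes steps $u_{k+1}=u_k+\Delta_k$ as long as $k\le T$ and $\theta\rho<\|u_k\|\le100\rho$. Let $y$ be its final point. The run *returns* if $\|y\|\le\theta\rho$. Its *record* is
$$Q=yy^T+\sum_k\Delta_k\Delta_k^T.$$
A returning run has $\operatorname{tr}Q\le2\theta^2\rho^2$.

**ALGORITHM 2.** *Trial with parameters $K,\rho,T,m$*

**Step 0.** Set $c=x_0$.

**Step 1.** For $j=K,K-1,\dots,0$, apply Algorithm 1 to $(c,2^j\rho,2^j\tau)$, make an averaging run of radius $2^j\rho$ in the resulting variable, and set $c=e+P\hat u$. Each call of Algorithm 1 works in the original variable $x$.

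**Step 2.** Keep the last variable $u$ and the last averaging run. Reject unless $W\ge2\cdot10^6m\rho^2/\tau$ and $\|w\|\le\rho$. Set
$$V_0=\frac13\Big(\frac{\rho^2}{n}I+ww^T+\frac1m\sum_k\Delta_k\Delta_k^T\Big).$$

**Step 3.** For $j=0,\dots,J-1$, make $m$ test runs of radius $\rho$ with covariance $V_j$. Reject if more than $m/10$ of them do not return. Otherwise set
$$V_{j+1}=\frac1{2\theta^2m}\sum_{\text{returning runs}}Q.$$

**Step 4.** Accept $c$.

By construction, $\operatorname{tr}V_j\le\rho^2$ for every $j$. The complete method searches over the parameters.

**ALGORITHM 3.** *The method*

**Step 0.** Set $s=1$.

**Step 1.** Set $m=m_s=\lceil100\log(4^{s+1}(J+1)/\delta)\rceil$. Run one trial for every integer $K\ge1$ and all powers of two $\rho,T$ with
$$2^{-K}\le\rho\le2^K,\qquad T\ge n,\qquad K^4T\le2^s.$$
Stop at the first accepted point and return it.

**Step 2.** Increase $s$ by one and go to Step 1.

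The analysis has three parts. We show that the cutting phase produces variables suitable for SA, that a trial with suitable parameters is likely to accept, and that no trial is likely to accept a bad point. Probabilities for a run or a phase are conditional on everything before it.

**Theorem 3.1.** *Suppose that B1–B3 hold, $t\ge\tau$, $S(t)\subset B(c,10^{-4}\rho)$, and*
$$T\ge C_0\big[(M\rho/t)^2+n^8\log(2+\rho/r_0)\big]\tag{5}$$
*with $C_0$ sufficiently large. Put $r=10^{10}\rho/\sqrt T$. With probability at least $1-2Te^{-m/2}$, in the variable returned by Algorithm 1 there is a point $u^\circ$ such that*
$$B(u^\circ,r)\subset S(t)\subset B(0,\theta\rho/3),\qquad Mr\le t.\tag{6}$$
*If $f$ is $M$-Lipschitz, the second term in (5) can be omitted.*

*Proof.* The inequality $Mr\le t$ follows from the first term in (5). At most $T$ averages are formed. By Pinelis' inequality, with the stated probability all of them have error at most $\gamma$. We work on this event.

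First we show that every ellipsoid contains $S(t)$. Let $y\in S(t)$. A cut from Step 2 at a probe $x$ satisfies $H^T(y-x)\le0$. For a cut from Step 3, both $x$ and $y$ lie in $B(c,R)$, so
$$H^T(y-x)\le f(y)-f(x)+2R\gamma\le\omega\le\|A^TH\|/(8n).$$
In both cases $H^T(x-e)\le\|A^TH\|/(8n)$. Hence $y$ belongs to the set in Lemma 2.2.

Since $S(t)$ contains a ball of radius $r_0$, there are at most $11n^2\log(R/r_0)$ cuts. By (5), the algorithm ends in Step 3.

At that moment all probes, and hence $e$, lie in $B(c,R)$. We have
$$\|P^{-1}d\|^2=\|d\|^2+R^2\|A^{-1}d\|^2.\tag{7}$$
For $y\in S(t)$ this gives $\|P^{-1}(y-e)\|\le\sqrt5R\le\theta\rho/3$, which is the outer inclusion.

For the inner inclusion, let $x^*$ be a minimizer. Each final probe $x$, with its average $H$, satisfies
$$f(x)-f^*\le H^T(x-x^*)+2R\gamma\le2\|A^TH\|+\omega\le17n\omega.$$
The convex hull of the probes contains $e+A\mathbb B/(8n^{3/2})$. Contract this set towards $x^*$ by the factor $t/(17n\omega)$. By convexity the result lies in $S(t)$. By (7) it contains a ball, in the variable $u$, of radius
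$$\frac{Rt}{136n^{5/2}\omega}=\frac{R}{136\,(n^{5/2}+2MR/t)}.$$
This is at least $r$ by (5).

Finally, suppose that $f$ is $M$-Lipschitz. The outer inclusion holds whether the algorithm ends in Step 1 or in Step 3. Since $\|P\|\le1$, the function is also $M$-Lipschitz in $u$. Thus $S(t)$ contains a ball of radius $t/M\ge r$ about a minimizer. ∎

We record one inequality for averaging runs. Put $p_k=u_k+\Delta_k-u_{k+1}$. If $p_k\ne0$, it is a positive multiple of $u_{k+1}$, and $\|u_{k+1}\|=\rho$. So for $\|b\|\le\rho/2$,
$$\|u_k+\Delta_k-b\|^2\ge\|u_{k+1}-b\|^2+\rho\|p_k\|.$$
Summing over $k$ yields
$$\rho\sum_k\|p_k\|\le\|b\|^2+2\sum_k\Delta_k^T(u_k-b)+m\theta^2\rho^2.\tag{8}$$

**Theorem 3.2.** *Suppose that B1–B3 hold, $\rho\ge2\cdot10^4D$, $2^KD\ge R_0$, and*
$$T\ge C_0\big[(M\rho/\tau)^2+n^8\log(2+2^K\rho/r_0)\big].$$
*Then the trial rejects with probability at most $4(K+1)Te^{-m/2}+Je^{-m/100}$. If $f$ is $M$-Lipschitz, the term with $n^8$ can be omitted.*

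*Proof.* We first study the two kinds of runs under (6), for a general radius $\rho$ and level $t$. The subgradient inequality, applied to the points of $B(u^\circ,r)$, gives
$$g(u)^T(u-u^\circ)\ge r\|g(u)\|+f(u)-f^*-t.\tag{9}$$
Note also that $Tr\ell=10^7\rho^2$.

*Averaging runs.* Let $z$ be a minimizer in the variable $u$, and let $b\in\{z,u^\circ\}$. We have $|\Delta_k^T(u_k-b)|\le2\rho\ell$. By Azuma–Hoeffding, the sum of these terms exceeds the sum of their conditional means by more than $m\rho^2/10$ with probability at most $e^{-m}$. By (8), with probability at least $1-2e^{-m}$,
$$\rho\sum_k\|p_k\|+2\sum_ka_kg_k^T(u_k-b)\le m\rho^2\quad\text{for both }b.\tag{10}$$

For $b=z$ all terms are nonnegative. Hence $\|\sum\Delta_k\|\le\rho+\sum\|p_k\|\le2m\rho$, that is, $\|w\|\le\rho$. Convexity also gives $f(\hat u)-f^*\le m\rho^2/(2W)$.

For $b=u^\circ$, relations (4), (9) and $Mr\le t$ give
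$$a_kg_k^T(u_k-u^\circ)\ge r\ell-4ta_k.$$
Thus (10) implies $4tW\ge(10^7-\tfrac12)m\rho^2$. Altogether,
$$W\ge2\cdot10^6m\rho^2/t,\qquad\|w\|\le\rho,\qquad\hat u\in S(t).\tag{11}$$

*Test runs.* By (3) and (6), $S(2t)\subset B(0,\theta\rho)$. While the run continues we therefore have $f(u_k)-f^*>2t$. By (9) and (4),
$$a_kg_k^T(u_k-u^\circ)\ge a_kr(\|g_k\|+M)\ge r\ell/3.$$
Let $\nu\le T$ be the number of steps. Expanding $\|u_{k+1}-u^\circ\|^2$ and summing gives
$$E\|y-u^\circ\|^2+\tfrac23r\ell\,E\nu\le E\|v-u^\circ\|^2+T\ell^2\le2\rho^2.$$
Hence $P(\nu=T)\le3\cdot10^{-7}$ and $P(\|y\|>100\rho)\le2/99^2$. The run returns with probability above $0.99$. By Azuma–Hoeffding, a round of Step 3 rejects with probability at most $e^{-m/100}$.

*The whole trial.* Consider the statement that, before the pass with index $j$ in Step 1,
$$S(2^j\tau)\subset B(c,10^{-4}2^j\rho)$$
in the variable $x$. By (3), $\operatorname{diam}S(2^j\tau)\le2^jD$. The statement holds for $j=K$, because $R_0+2^KD\le2^{K+1}D$.

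If it holds for $j$, then Theorem 3.1 and (11) apply with radius $2^j\rho$ and level $2^j\tau$, except with probability $4Te^{-m/2}$. The new point $c$ then lies in $S(2^j\tau)$. Consequently $S(2^{j-1}\tau)\subset B(c,2^jD)$, which gives the statement for $j-1$.

For $j=0$, (11) shows that Step 2 is passed, and (6) holds for the test runs. Adding the failure probabilities completes the proof. ∎

We turn to reliability, where nothing like (6) may be assumed. The next lemma is the key step. If the displacements have a substantial component along a minimizer $z$, then a fixed fraction of the runs either do not return or leave that direction in their records.

**Lemma 3.1.** *Suppose that B1–B3 hold and $T\ge n$. Let $z$ be a minimizer in the variable $u$, and let $h=(z^TVz)^{1/2}$ satisfy*
$$h\ge10^5\rho^2,\qquad h\ge\rho\|z\|/\sqrt{3n}.\tag{12}$$
*With probability at least $0.28$, a test run with covariance $V$ either does not return or satisfies $z^TQz>10^{-4}h^2$.*

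*Proof.* The variable $v^Tz$ is centered Gaussian with variance $h^2$. So $v^Tz\ge h/2$ with probability above $0.3$. Condition on such a $v$, and put
$$X_k=\frac{10}{h}\Delta_k^T(u_k-z),$$
with $X_k=0$ after the run ends. Convexity gives $\bar X_k\le0$. By (12) and $T\ge n$,
$$|X_k|\le10\,\ell\,(\|z\|+100\rho)/h\le20\theta<1/2.$$

Suppose that the run returns and $z^TQz\le10^{-4}h^2$. Then $\|v\|\le100\rho$ and $|y^Tz|\le h/100$. Telescoping $\|u_k-z\|^2$ gives
$$\sum_k\Delta_k^T(u_k-z)=(v-y)^Tz+\tfrac12\Big(\|y\|^2-\|v\|^2-\sum_k\|\Delta_k\|^2\Big)\ge0.49h-5001\rho^2\ge0.43h.$$
On the same event,
$$\sum_kX_k^2\le\frac{200}{h^2}\Big(\sum_k(\Delta_k^Tz)^2+10^4\rho^2\sum_k\|\Delta_k\|^2\Big)\le0.03.$$
Thus $\sum(X_k-\bar X_k-X_k^2)\ge4$. By Lemma 2.1, this has conditional probability at most $e^{-4}$. Finally, $0.3(1-e^{-4})>0.28$. ∎

**Theorem 3.3.** *Suppose that B1–B3 hold. For arbitrary parameters with $T\ge n$, a trial accepts a point with $f(c)-f^*>\tau$ with probability at most $(J+1)e^{-m/100}$.*

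*Proof.* Condition on the history before the last averaging run. Fix a minimizer $z$ in the variable $u$. Put $h_j=(z^TV_jz)^{1/2}$ and $h_*=10^5\rho^2$. The first term of $V_0$ ensures that
$$h_0\ge\rho\|z\|/\sqrt{3n}.\tag{13}$$

*Acceptance with $h_0\ge h_*$.* Suppose that $h_j$ satisfies (12). By Lemma 3.1 and Azuma–Hoeffding, at least $m/5$ runs of round $j$ have the property in the lemma, except with probability $\exp(-2m\cdot0.08^2)\le e^{-m/100}$.

If this happens and the round does not reject, then at least $m/10$ runs return with $z^TQz>10^{-4}h_j^2$. Hence
$$h_{j+1}^2\ge\frac1{2\theta^2m}\cdot\frac m{10}\cdot10^{-4}h_j^2=5h_j^2,$$
and (12) holds in the next round too.

This growth cannot occur in all $J$ rounds. Together with (13) it would give $h_J>\rho\|z\|$, contrary to $\operatorname{tr}V_J\le\rho^2$. So acceptance with $h_0\ge h_*$ has probability at most $Je^{-m/100}$.

*Acceptance with $h_0<h_*$.* By (13), this is possible only if $\|z\|<\sqrt{3n}\,h_*/\rho$. That inequality is decided before the averaging run, so we may assume it. Along that run put $X_k=\Delta_k^T(u_k-z)/h_*$. Then
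$$|X_k|\le2\theta,\qquad-\bar X_k\ge a_k(f(u_k)-f^*)/h_*.$$
By Lemma 2.1, except with probability $e^{-m}$,
$$\frac1{h_*}\sum_ka_k(f(u_k)-f^*)\le m-\sum_kX_k+\sum_kX_k^2.\tag{14}$$

If $h_0<h_*$, the definition of $V_0$ gives $|w^Tz|\le\sqrt3h_*$ and $\sum(\Delta_k^Tz)^2\le3mh_*^2$. Also, (8) with $b=0$ gives $\sum\Delta_k^Tu_k\ge-m\theta^2\rho^2/2$. Therefore
$$-\sum_kX_k\le3.5m,\qquad\sum_kX_k^2\le6.5m.$$
Convexity, (14) and the condition on $W$ in Step 2 now yield
$$f(\hat u)-f^*\le11mh_*/W\le\tau.$$
So a wrong acceptance with $h_0<h_*$ has probability at most $e^{-m}$. ∎

These results combine into the main theorem.

**Theorem 3.4.** *Algorithm 3 is reliable. If B1–B3 hold and the set of minimizers is bounded, then it stops almost surely, and*
$$EN\le C\Lambda^7\,(U^2+n^8)\log(1/\delta).$$
*If $f$ is $M$-Lipschitz, the same bound holds with $n$ in place of $n^8$.*

*Proof.* Stage $s$ contains at most $\sum_K3K\cdot2^s/K^4\le4\cdot2^s$ trials. By Theorem 3.3, each accepts a bad point with probability at most $\delta4^{-s-1}$. Summing over $s\ge1$ proves reliability.

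A trial uses at most $(3(K+1)+2J)mT$ observations. Summing over $\rho$, $T$ and $K$ shows that stage $s$ uses at most $CJm_s2^s$.

We now choose one suitable trial. Take a power of two $\rho\in[2\cdot10^4D,\,4\cdot10^4D)$. Let $K\ge1$ be the least integer with $2^{-K}\le\rho\le2^K$ and $2^KD\ge R_0$. Since $D\ge2r_0$, we have $K\le C\Lambda$. Let $T\ge n$ be the least power of two allowed by Theorem 3.2. Then $T\le C(U^2+n^8\Lambda)$, and $T\le C(U^2+n)$ in the Lipschitz case.

Let $s_*\ge1$ be the first stage with $K^4T\le2^{s_*}$, so that $s_*\le C\Lambda$. Every stage $s\ge s_*$ contains this trial. By Theorem 3.2 and the choice of $m_s$, it accepts with conditional probability at least $3/4$. Therefore
$$EN\le CJ\sum_{s\ge1}m_s2^s4^{-(s-s_*)_+}\le CJm_{s_*}2^{s_*}.$$
The bounds $J\le C\Lambda$, $m_{s_*}\le C\Lambda\log(1/\delta)$ and $2^{s_*}\le C\Lambda^4T$ finish the proof. ∎

For example, if $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$, then $U^2\le8M^2/(\mu\tau)$. The method certifies its answer at this rate, up to the logarithms and the additive term. It does so without knowing $\mu$, and without any smoothness of $f$.

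## 4 Lower bounds

The first bound holds at each function separately. It uses linear tilts, as in [21].

**Theorem 4.1.** *Let $f$ satisfy B1, with $20\le U<\infty$. There is an i.i.d. noise of norm $M/2$ under which every reliable method satisfies*
$$EN\ge\frac{U^2}{200}\log\frac1{4\delta}.$$

*Proof.* Choose $y_+,y_-\in S(\tau)$ at distance $D$, and put $d=(y_+-y_-)/D$. Let $\varepsilon_k=(M/2)\xi_kd$, where the $\xi_k$ are independent fair signs. We may assume $EN<\infty$.

Put $f_\pm(x)=f(x)\mp(5\tau/D)d^Tx$ and $\beta=10/U\le1/2$. Under a law $P_\pm$ in which the signs have mean $\mp\beta$, the same observations are noisy subgradients of $f_\pm$ that satisfy B2–B3. For every $x$,
$$\big(f_+(x)-f_+(y_+)\big)+\big(f_-(x)-f_-(y_-)\big)\ge3\tau.$$
Hence one of the events
$$\mathcal E_\pm=\{N<\infty,\ f_\pm(\hat x)>f_\pm(y_\pm)+\tau\}$$
has probability at least $1/2$ under fair signs.

On the other hand, $P_\pm(\mathcal E_\pm)\le\delta$. To see this even when $f_\pm$ has no minimizer, apply reliability to $f_\pm+(\|x\|-R)_+^2$. For large $R$, this bounds the probability that $\mathcal E_\pm$ occurs with all queries in $B(0,R)$. Then let $R\to\infty$.

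We use the sequential change-of-measure inequality [13, Lemma 1]. It states that $EN$ times the relative entropy of one sign is at least the binary relative entropy between the two probabilities of any event determined at time $N$. One sign has relative entropy $-\frac12\log(1-\beta^2)\le\beta^2$. Thus
$$\beta^2EN\ge\tfrac12\log(1/\delta)-\log2,$$
which is the claim. ∎

Theorems 3.4 and 4.1 give the announced optimality.

**Corollary 4.1.** *Let $f$ satisfy B1, with $\max\{20,n^4\}\le U<\infty$. The cost of Algorithm 3 at $f$ is at most $C\Lambda^7$ times the cost at $f$ of any reliable method. For $M$-Lipschitz functions, $n^4$ can be replaced by $\sqrt n$.*

If $f$ is differentiable at a minimizer, or has more than one minimizer, then $U\to\infty$ as $\tau\to0$. For such functions with a bounded solution set, the corollary applies to all sufficiently small $\tau$.

We next show that an additive term in $n$ is needed, and that B3 cannot be replaced by a variance bound. Call a method *variance-reliable* if it remains reliable when B3 is weakened to $E(\|\varepsilon_k\|^2\mid\mathcal F_k)\le M^2$. We combine the rare-event argument of Bahadur and Savage [4] with the difficulty of distinguishing certain convex bodies from a ball [6].

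Normalize $M=\tau=1$ and take $\delta=1/20$. Let $\psi(s)=s^2/2$ for $s\le1$, and $\psi(s)=s-1/2$ for $s>1$. For a compact convex set $Z$, put
$$f_Z(x)=\psi(\operatorname{dist}(x,Z)).$$
This function is convex and 1-Lipschitz, and its gradient is 1-Lipschitz. The gradient at $x$ is determined by the projection of $x$ on $Z$. For $\rho\ge100$, set
$$\lambda=\log(20n^2\rho^2),\qquad R=\rho\sqrt{n/(2\lambda)}>4,\qquad Z_0=B(0,\rho).$$

**Lemma 4.1.** *Let $\kappa=1$ for a reliable method and $\kappa=2$ for a variance-reliable method. Put $N_0=\lfloor(R/4)^\kappa/2\rfloor$. When the method receives exact gradients of $f_{Z_0}$,*
$$P(N\le N_0)\le0.3.$$

*Proof.* For $\|z\|=R$, let $Z=\operatorname{conv}(Z_0\cup\{z,-z\})$. The gradients of $f_Z$ and $f_{Z_0}$ agree at $x$ unless $\|x\|>\rho$ and $|z^Tx|>\rho\|x\|$. Call a query with these two properties *revealing*.

Take $z$ uniform on its sphere and independent of the run on $f_{Z_0}$. Since $N_0\le n\rho^2$, a revealing query occurs among the first $N_0$ with probability at most $2N_0e^{-\lambda}\le0.1$.

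Now fix $z$. Put $p=2z/R^2$ and $f_\pm(x)=f_Z(x)\mp p^Tx$. These functions attain their minima, because $\|p\|<1$. Since $f_++f_-\ge0$ and $f_\pm(\pm z)=-2$, no point is 1-optimal for both.

Let $\pi=(2\|p\|)^\kappa$. Define an observation of $\nabla f_\pm(x)$ to be $\nabla f_Z(x)\mp p/\pi$ with probability $\pi$, and $\nabla f_Z(x)$ otherwise. It is unbiased. Its noise has norm at most one if $\kappa=1$, and variance at most one if $\kappa=2$.

Couple the three runs. With probability at least $1-N_0\pi\ge1/2$, independently of the run on $f_{Z_0}$, the rare outcome does not occur in the first $N_0$ observations. If in addition that run stops by time $N_0$ without a revealing query, all three runs return the same point. This point is wrong for $f_+$ or for $f_-$. Thus
$$P(N\le N_0,\ \text{no revealing query})\le4\delta=0.2.$$
Averaging over $z$ proves the lemma. ∎

For $\rho=100$ the function $f_{Z_0}$ has $U=203$, but every reliable method has cost at least $c_0\sqrt{n/\log(2n)}$. So Theorem 3.4 must contain a term that is polynomial in $n$.

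**Theorem 4.2.** *Let $M=\tau=1$, $\delta=1/20$ and $\rho\ge\max\{100,n^2\}$. For every variance-reliable method there is a function $f_Z$ with $U=2\rho+3$ such that:*

1. *the method has $EN\ge c_0n\rho^2/\lambda$ on $f_Z$, even without noise;*
2. *another variance-reliable method has $EN\le C\rho^2\lambda$ on $f_Z$, for every noise satisfying B2 with conditional variance at most one.*

*Proof.* Put $t=\rho\sqrt{2\lambda/n}$. For an orthonormal basis $o_1,\dots,o_n$, let
$$Z=Z_0\cap\{x:|o_i^Tx|\le t,\ i=1,\dots,n\}.$$
This set contains $\pm\rho n^{-1/2}\sum_io_i$. Hence $f_Z$ has $U=2\rho+3$.

The gradients of $f_Z$ and $f_{Z_0}$ agree at $x$ whenever the projection of $x$ on $Z_0$ lies in $Z$. For a uniformly random basis, this fails during the first $N_0$ queries of the run on $f_{Z_0}$ with probability at most $2nN_0e^{-\lambda}\le0.1$. By Lemma 4.1 with $\kappa=2$, some basis has $P(N\le N_0)\le0.4$ on $f_Z$. This proves the first claim.

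For the second claim, fix this basis and put $R_1=2\sqrt n\,(t+1)$. The gradient of $f_Z$ is $0$ at the origin and $\pm o_i$ at $\pm(t+1)o_i$. Consider the following method, with $\delta_j=2^{-j}\delta$. In attempt $j=1,2,\dots$ it averages

* $\lceil256n^2/\delta_j\rceil$ observations at each point $\pm(t+1)o_i$, with tolerance $1/(8\sqrt n)$;
* $\lceil8R_1^2/\delta_j\rceil$ observations at the origin, with tolerance $1/(2R_1)$.

It returns the origin if every average is within its tolerance of the corresponding gradient of $f_Z$.

Whatever the true function $f$ is, Chebyshev's inequality shows that all sampling errors in attempt $j$ are within these tolerances, except with probability $\delta_j$. Suppose that they are and that the attempt stops. Then $\|g(0)\|\le1/R_1$, and $g(\pm(t+1)o_i)$ is within $1/(4\sqrt n)$ of $\pm o_i$.

For a minimizer $x^*$ of $f$, choose $i$ and a sign with $\pm o_i^Tx^*\ge\|x^*\|/\sqrt n$. At $x=\pm(t+1)o_i$, convexity gives
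$$0\ge g(x)^T(x^*-x)\ge\frac{3\|x^*\|}{4\sqrt n}-\frac54(t+1).$$
So $\|x^*\|\le R_1$, and $f(0)-f^*\le\|g(0)\|R_1\le1$. The method is therefore variance-reliable.

On $f_Z$, attempt $j$ stops with conditional probability at least $1-\delta_j$. It uses at most $C2^j(n^3+\rho^2\lambda)$ observations. Since $\rho\ge n^2$, the second claim follows. ∎

For $n\ge2$ and $\rho=100n^4$, these functions lie in the range of Corollary 4.1, and $\Lambda=O(\log n)$ when $x_0=0$. Nevertheless, the ratio of the two costs is at least $c_0n/\log^2n$.

## 5 Conclusion

Under unbiased bounded noise, the diameter of one level set determines the cost of minimizing a convex function and certifying the result, up to logarithmic factors and an additive polynomial in the dimension. A single method attains this cost at every convex function with a bounded solution set. It needs neither a unique solution nor any constant of the function. The bounded-noise assumption of [14] has real content for this problem, since under a variance bound alone no method can have the same property.

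The result has limits. It requires convexity and a known bound $M$. Its benchmark is the worst admissible noise at each function, and the lower bounds concern gradient observations only. The constants and the exponents in $\Lambda^7$ and $n^8$ have not been optimized, and no claim about practical efficiency is made. The correct additive term, which lies between about $\sqrt n$ and $n^8$, remains to be determined.
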